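# Graphical Models and Stable Rigidity: The Treewidth Needed to Withstand Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract**—A globally rigid $k$-tree certifies that a map of a point pattern is an isometry. This paper asks how wide a graph must be to certify that a map is nearly an isometry. Call a graph on $n$ points of $\mathbb{R}^d$ $\kappa$-stable if errors of at most $\eta$ on its edge lengths force errors of at most $\kappa\eta$ on all distances. For $\kappa$ above a constant, we prove that the worst-case treewidth needed in the plane is $\Theta(1+\log n/\log\kappa)$. In fixed dimension $d\ge3$, it is $\Theta((n/\kappa)^{(d-2)/(d-1)})$, up to an additive $O(\log n)$. In particular, on some patterns in general position, every $k$-tree with fixed $k$ amplifies jitter polynomially. The upper bounds hold for all patterns, however degenerate, and one graph serves all noise levels.

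**Index Terms**—Point pattern matching, global rigidity, graphical models, treewidth, additive distortion.

## 1 Introduction

Caetano, Caelli, Schuurmans, and Barone [1] match a template to a scene by comparing only the distances along the edges of a $(d+1)$-tree. Global rigidity ensures that nothing is lost in the noiseless case, and small treewidth makes exact inference fast. They leave open how accurate such a model is under jitter and how its graph should be selected.

### 1.1 Problem Description

We study a question that precedes the selection problem: *does a good graph exist at all?* A good graph has small treewidth, and any map that nearly preserves its edge lengths nearly preserves every distance. We seek the trade-off between these two requirements. Error is measured by the largest change in a distance, whereas the cost in [1] is a sum.

### 1.2 Potential Applications

The difficult templates lie close to a line or a hyperplane, as do features on a facade or the atoms of a nearly planar molecule. Distant reference points say little about the transverse displacement of such points. A sparse model may then accept a match that badly distorts short distances. Our results quantify the width needed to exclude this.

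### 1.3 Related Literature

McAuley, Caetano, and Barbosa [2] replaced the 3-tree by another globally rigid graph, again with a guarantee for the noiseless case. Perturbation bounds are known for generic globally rigid planar frameworks [3] and for lateration graphs, which include $(d+1)$-trees [4]. They require small noise, and their constants depend on the configuration. Random geometric graphs are treated in [5], and anchor-based constructions in [6]. We know of no earlier trade-off between width and noise amplification that is uniform over templates.

A near-isometry of a thin set can be far from every isometry [7], so we cannot argue by global alignment. Majhi [8] recently overcame this difficulty to approximate the planar Gromov–Hausdorff distance. Our Lemmas 4 and 5 are versions of his frame and three-point lemmas. He also observed that separate parts of a thin pattern can be reflected independently, an effect that our planar lower bound uses at many scales.

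The closest quantitative result concerns spanners. Buchin, Rehs, and Scheele [9] proved that treewidth $k$ permits worst-case dilation $\Theta(n/k^{d/(d-1)})$. For $d\ge3$, we borrow their subdivided grid and their routing argument. Stability turns out to have the exponent of spanners *one dimension lower*. The plane is an exception: points on a line have spanners of treewidth one, yet planar stability needs logarithmic treewidth.

We also use standard devices: maximum-volume bases [10], random separating spheres [11], shifted grids [12], tree shortcuts (see [13]), and McShane's extension formula [14].

### 1.4 The Proposed Technique

Where a template is thick, $d+1$ reference points suffice. The remaining points behave like a set of dimension $d-1$, which gives small separators when $d\ge3$. In the plane, we instead pass information about heights through a hierarchy of strips. For the lower bounds, we deform the template on one side of a small separator. In space the deformation is a lift. In the plane it reverses one frequency of a rough curve.

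## 2 Inexact Matching as a Stability Problem

Let $T\subset\mathbb{R}^d$ be a template of $n\ge2$ points. For $f:T\to\mathbb{R}^d$, put
$$D(p,q)=\big|\,|f(p)-f(q)|-|p-q|\,\big|,\qquad e(p,q)=|f(p)-f(q)|^2-|p-q|^2 .$$
The total cost $U_T(f)$ is the maximum of $D$ over all pairs. For a graph $G$ on $T$, the partial cost $U_G(f)$ is the maximum over its edges.

**Definition 1.** *$G$ is $\kappa$-stable if $U_T(f)\le\kappa\,U_G(f)$ for every $f$. We write $w_d(n,\kappa)$ for the least $k$ such that every template of at most $n$ points in $\mathbb{R}^d$ has a $\kappa$-stable graph of treewidth at most $k$.*

Stability implies global rigidity. Graphs of treewidth at most $k$ are the subgraphs of $k$-trees, and adding edges preserves stability. Thus $w_d$ describes what the best choice of a $k$-tree can achieve.

Throughout, $\eta>0$, and $\mathbb{B}(o,\rho)$ is a closed ball. The positive constants $c$, $C$, and those in asymptotic notation depend only on $d$ and may change between occurrences. We will use
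$$|p-q|\,D(p,q)\le|e(p,q)|\le D(p,q)\,\big(2|p-q|+D(p,q)\big)\tag{1}$$
and
$$2\langle f(p)-f(o),f(q)-f(o)\rangle-2\langle p-o,q-o\rangle=e(p,o)+e(q,o)-e(p,q).\tag{2}$$

We also need the following separator property [15]. If $G$ has treewidth at most $k$ and $W\subseteq T$, there is a set $S$ of at most $k+1$ vertices such that each component of $G-S$ contains at most half of $W$. When $W=T$, the components can be grouped into two sets of at most $2n/3$ vertices each.

## 3 The Models

### 3.1 Two Lemmas on Reference Points

For $S\subseteq X\subseteq T$, say that $f$ is *$\eta$-accurate on $(S,X)$* if $D(p,q)\le\eta$ for all $p\in S$ and $q\in X$.

**Lemma 1.** *For $o\in X$ and $\rho>0$, there is a set $A(o,\rho)\subseteq X$ of at most $d+1$ points with the following property. If $f$ is $\eta$-accurate on $(A(o,\rho),X)$, then*
$$D(p,q)\le C\eta\,(1+\rho/|p-q|)$$
*for all distinct $p\in X\cap\mathbb{B}(o,\rho)$ and $q\in X$.*

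**Proof.** See Appendix A. □

This already gives a rule for choosing the base clique in the model of [1]. Take $X=T$ and $\rho=\operatorname{diam}T$. Any base containing $A(o,\rho)$ makes that model $O(\Phi)$-stable, where the *spread* $\Phi$ is the ratio of the largest distance to the smallest.

To handle close pairs, let $K_i$ be the double cone of vectors $w$ within distance $|w|/(2d)$ of the $i$th coordinate axis. For $p\in X$, define
$$\ell_i(p)=\max\{|a-p| : a\in X,\ a-p\in K_i\},\qquad \ell(p)=\min_i\ell_i(p).$$
Let $F(p)$ consist of $p$ and one maximizing point for each $i$.

**Lemma 2.** *(i) If $f$ is $\eta$-accurate on $(F(z),X)$, then $D\le C\eta$ on all pairs in $X\cap\mathbb{B}(z,5\ell(z))$.*

*(ii) Let $0<\rho\le R$. In any ball of radius $2R$, the points with $\ell\le\rho$ meet $O((R/\rho)^{d-1})$ cubes of an axis-parallel grid of cubes of diameter $\rho$.*

**Proof.** See Appendix A. □

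### 3.2 The Model in Dimension Three and Higher

Let $d\ge3$ and $\gamma=(d-2)/(d-1)$. The two lemmas yield a small set that controls every pair across a balanced cut.

**Lemma 3.** *Let $\alpha=9^{-d}/2$, $t\ge1$, and $|X|=N>1/\alpha$. There are a partition $X=X_1\cup X_2$ with $|X_i|\le(1-\alpha)N$ and a set $S\subseteq X$ of size $O(1+(N/t)^\gamma)$ with the following property. If $f$ is $\eta$-accurate on $(S,X)$, then $D(p,q)\le Ct\eta$ for all $p\in X_1$ and $q\in X_2$.*

**Proof.** See Appendix A. □

Start from $X=T$, join $S$ to all of $X$, and recurse on $X_1\setminus S$ and $X_2\setminus S$. Make sets of at most $1/\alpha$ points into cliques.

**Proposition 1.** *This graph is $O(t)$-stable and has treewidth $O((n/t)^\gamma+\log n)$.*

**Proof.** See Appendix A. □

### 3.3 The Model in the Plane

Let $a_0,a_1$ be a diameter pair of $T$. Use coordinates $(x,y)$ with $a_0$ at the origin and $a_1$ on the positive $x$-axis. These two points reduce the problem to one about heights.

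**Lemma 4.** *If $f$ is $\eta$-accurate on $(\{a_0,a_1\},T)$, there is a map $p\mapsto(x(p),y'(p))$ whose image distances all differ from those of $f$ by at most $C\eta$.*

**Proof.** See Appendix A. □

To break ties, put $\xi=x+\theta y+\text{const}$, with $\theta\in[0,1/2]$ and the constant chosen so that $\xi$ is injective and positive on $T$. Writing $\Delta$ for the difference between values at $p$ and $q$, we have
$$|\Delta\xi|/2\le|p-q|\le|\Delta\xi|+2|\Delta y|.\tag{3}$$
The *poles* of a set $X$ are its first and last points in the lexicographic order of $(y,\xi)$. For $|X|\ge2$, let $L(X)$ and $H(X)$ be the diameters of $\xi(X)$ and $y(X)$, and put
$$\delta(X)=\min\Big\{\eta L(X)/H(X),\ \sqrt{\eta L(X)}\Big\}.$$
The first term is read as infinity when $H(X)=0$.

**Lemma 5.** *Let $f=(x,y')$ and $|X|\ge2$. There is an isometry $g_X$ of $\mathbb{R}$ such that*
$$|y'(p)-g_X(y(p))|\le C(\eta+\delta(X))$$
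*whenever $p\in X$ and $D\le\eta$ on all pairs among $p$ and the poles of $X$.*

**Proof.** See Appendix A. □

Fix an odd integer $B\ge3$ and let $k_0=\lfloor\log_Bn\rfloor+1$. For $\sigma\in\{0,1/2\}$, consider the grid whose cells of level $j\in\mathbb{Z}$ are
$$[(i+\sigma)B^j,\ (i+1+\sigma)B^j),\qquad i\in\mathbb{Z}.$$
Since $B$ is odd, two cells of one grid are nested or disjoint. A *cluster* is a nonempty set of the form $\{p\in T:\xi(p)\in I\}$, where $I$ is a cell. The singletons and $T$ are clusters.

Two points with $B^{j-1}/2\le|\Delta\xi|<B^j/2$ share a cell of level $j$ in one of the grids. By (3), any distinct $p,q$ therefore lie in a cluster $Y$ with
$$L(Y)\le4B|p-q|.\tag{4}$$

In each grid, let $X^t$ be the smallest cluster that contains $X$ and has at least $t$ points. For every $0\le j<k_0$, create the following *links*.

- **Up links.** Link $X$ to $X^t$, where $t$ is the least multiple of $B^j$ exceeding $|X|$, provided $t\le n$.
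- **Down links.** Link $Y$ to its smallest subcluster with at least $t$ points, where $t$ is the greatest multiple of $B^j$ not exceeding $|Y|$, provided $t>0$.

Down links are well defined because $t>|Y|/2$, so the eligible subclusters are nested.

**Lemma 6.** *In either grid, (i) any clusters $X\subseteq Y$ are joined by an increasing chain of at most $2B$ links, and (ii) for each cluster $Z$, some set of at most $2k_0$ clusters contains an end of every link $X,Y$ with $X\subseteq Z\subsetneq Y$.*

**Proof.** See Appendix A. □

Among the nonsingleton clusters of the same grid that contain $X$, let $X^*$ maximize $H/L$, taking the largest in case of ties. Let $P(X)$ consist of the poles of $X$ and $X^*$, so that $|P(X)|\le4$. The planar model joins $a_0$ and $a_1$ to every point and makes $P(X)\cup P(Y)$ a clique for each link $X,Y$ of either grid.

**Proposition 2.** *This graph is $O(B^3)$-stable and has treewidth $O(1+\log n/\log B)$.*

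**Proof.** See Appendix A. □

## 4 Optimality of the Models

### 4.1 A Flat Grid

Let $d\ge3$ and $m=d-1$, and let $g\ge2$ and $\lambda\ge1$ be integers. The *junctions* are the points of $\{0,\lambda,\dots,(g-1)\lambda\}^m$. The *lines* are the axis-parallel segments that cross $[0,(g-1)\lambda]^m$ through junctions. Let $T$ consist of the integer points on these lines, placed in $\mathbb{R}^m\times\{0\}$. Then $|T|\le mg^m\lambda$.

**Proposition 3.** *If $g^{m-1}>2m(k+1)$, every graph $G$ of treewidth at most $k$ on $T$ admits a map with $U_G(f)\le1/\lambda$ and $U_T(f)\ge\sqrt2-1$.*

**Proof.** See Appendix B. □

For fixed $k$ and $g$, this template has spread $O(\lambda)$. Hence, for $d\ge3$, no model of bounded treewidth improves on the worst-case bound $O(\Phi)$ of Section 3.1 by more than a constant factor.

### 4.2 A Rough Curve

The planar template is a Takagi-type curve. Let $k\ge1$ and $Q\ge480$ be integers. For $m\ge1$, put
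$$h_m=(2Q)^m,\qquad r_m=h_m^2,\qquad y_m(x)=h_m\operatorname{dist}(x/r_m,\mathbb{Z}).$$
Let $y=y_1+\dots+y_{k+1}$, and let $T=\{(x,y(x)):x=0,1,\dots,r_{k+1}-1\}$.

Reversing the sign of one summand hardly changes any distance. Reversing it on only part of the curve causes a large error where the parts meet. The graph must detect such a change at each of $k+1$ scales, and a small separator cannot serve them all.

**Proposition 4.** *Every graph $G$ of treewidth at most $k$ on $T$ admits a map into the plane with $U_G(f)\le32/Q$ and $U_T(f)\ge1/4800$.*

**Proof.** See Appendix B. □

### 4.3 The Trade-off

**Theorem 1.** *For each $d\ge2$, there is a constant $\kappa_d$ such that the following holds for all $n\ge2$ and $\kappa\ge\kappa_d$. In the plane,*
$$w_2(n,\kappa)=\Theta\Big(1+\frac{\log n}{\log\kappa}\Big).$$
*For $d\ge3$,*
$$c\,(n/\kappa)^{\frac{d-2}{d-1}}\le w_d(n,\kappa)\le C\Big((n/\kappa)^{\frac{d-2}{d-1}}+\log n\Big).$$
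*The latter bounds agree up to a constant factor whenever $\kappa\le n/\log_2^2n$.*

**Proof.** See Appendix B. □

The proof shows that the best 3-tree in the plane can amplify jitter by $\Omega(n^{1/8})$, and the best 4-tree in $\mathbb{R}^3$ by $\Omega(n)$. Constant amplification takes treewidth $\Theta(\log n)$ and $\Theta(\sqrt n)$, respectively.

General position does not help. Moving each template point by at most $\varepsilon$, while keeping its image, changes both costs by at most $2\varepsilon$. The lower bounds therefore hold for generic templates, on which every $(d+1)$-tree is globally rigid. Knowing the jitter level does not help either, since the tolerances in Propositions 3 and 4 are fixed before $G$ is chosen.

## 5 Inference

Given a scene $\mathcal S$ and a tree decomposition of $G$ of width $k$, the min–max form of the junction tree algorithm finds a map $f:T\to\mathcal S$ minimizing $U_G$ in time $\operatorname{poly}(n)\,|\mathcal S|^{k+1}$. If $G$ is $\kappa$-stable, then every $f':T\to\mathcal S$ satisfies
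$$U_T(f)\le\kappa U_G(f)\le\kappa U_G(f')\le\kappa U_T(f').$$
This is a counterpart of [1, Theorem 1] at every noise level.

Conversely, take $f$ from Proposition 3 or 4, and give each edge the potential $\mathbf 1(D\le\eta)$ with the stated tolerance. In the scene $T\cup f(T)$, the distorted match $f$ is a maximum probability assignment, tied with the exact copy.

## 6 Discussion and Future Work

Three questions remain open here. For $d\ge3$, we have not shown that the additive $\log n$ can be removed, so we do not know whether constant treewidth always achieves amplification $O(n)$. In the plane, the optimal amplification at a large fixed treewidth $k$ is $n^{\Theta(1/k)}$, but the constant in the exponent is undetermined. Finally, the trade-off for a sum of squared errors may be different.

Our lower bounds concern models that test a fixed set of distances. They are not running time lower bounds for arbitrary matching algorithms.

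## 7 Conclusion

Treewidth $d+1$ suffices for global rigidity, but no fixed treewidth gives uniformly bounded amplification of jitter when $d\ge2$. The width required is $\Theta(\log n)$ in the plane and $\Theta(n^{(d-2)/(d-1)})$ in higher dimensions.

## APPENDIX A

**Proof of Lemma 1.** Translate so that $o=f(o)=0$. Put $\mu(a)=\max(|a|,\rho)$, $u_a=a/\mu(a)$, and $v_a=f(a)/\mu(a)$. Among the vectors $u_a$ with $a\in X$, choose a basis $u_{a_1},\dots,u_{a_s}$ of their span with maximum volume. Let $A(o,\rho)=\{o,a_1,\dots,a_s\}$. By Cramer's rule, each $u_p$ equals $\sum_i\alpha_{pi}u_{a_i}$ with $|\alpha_{pi}|\le1$.

If $\eta\ge\rho$, then $D(p,q)\le D(o,q)+|p|+|f(p)|\le4\eta$.

Suppose $\eta<\rho$, and put $E(a,b)=\langle v_a,v_b\rangle-\langle u_a,u_b\rangle$. If $a=b$ or $a\in A(o,\rho)$, then (1) and (2) give
$$|E(a,b)|\le C\eta\,\frac{\max(\mu(a),\mu(b))}{\mu(a)\mu(b)}\le C\eta/\rho.$$
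Let $w_p=v_p-\sum_i\alpha_{pi}v_{a_i}$. The same combination of the $u$'s vanishes, so expansion gives
$$\langle w_p,w_q\rangle=E(p,q)+O(\eta/\rho)\qquad(p,q\in X).$$
Taking $p=q$ shows that $|w_p|^2=O(\eta/\rho)$. Cauchy–Schwarz then gives $E(p,q)=O(\eta/\rho)$ for all pairs. When $|p|\le\rho$, we have $\mu(p)=\rho$, so (2) yields
$$|e(p,q)|\le C\eta\,\mu(q)\le C\eta(\rho+|p-q|).$$
Now apply (1). □

**Proof of Lemma 2.** (i) Assume $z=f(z)=0$ and write $\ell=\ell(z)$. Let $c_0$ be a small constant. If $\eta\ge c_0\ell$, the points in question and their images have norm $O(\eta)$, and the claim follows.

Otherwise, let $a_1,\dots,a_d$ be the maximizing points. Let $M$ and $M'$ be the matrices with rows $\pm a_i/|a_i|$ and $\pm f(a_i)/|a_i|$, using the same signs, chosen to make the diagonal of $M$ positive. Each row of $M-I$ has squared norm at most $1/(2d^2)$, so $\|M-I\|\le1/2$. Since $|a_i|\ge\ell$, (1) and (2) give
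$$M'M'^\top=MM^\top+O(\eta/\ell),\qquad M'f(p)=Mp+O(\eta)\quad(|p|\le5\ell).$$
For small $c_0$, the matrix $M'$ has bounded inverse. The matrix $\Lambda=M'^{-1}M$ then satisfies
$$\Lambda^\top\Lambda=M^\top(M'M'^\top)^{-1}M=I+O(\eta/\ell).$$
Also, $f(p)-f(q)=\Lambda(p-q)+O(\eta)$ and $|p-q|\le10\ell$. Hence $D(p,q)=O(\eta)$.

(ii) Consider a column of cubes parallel to axis $i$ that contains a point $p$ with $\ell_i(p)\le\rho$. Every $q\in X$ in this column has $|q-p|<2d\rho$. Otherwise, $q-p\in K_i$, contradicting $\ell_i(p)\le\rho$. Thus $X$ meets $O(1)$ cubes of the column. For each $i$, the ball meets $O((R/\rho)^{d-1})$ columns. □

**Proof of Lemma 3.** Let $\mathbb{B}(o,R)$ be a smallest ball centered in $X$ that contains at least $\alpha N$ points of $X$. Then $R>0$. The set $X\cap\mathbb{B}(o,2R)$ is covered by at most $9^d$ balls of radius $R/2$ centered in $X$, so it has at most $N/2$ points. Choose $s$ uniformly in $[R,2R]$, and put $X_1=X\cap\mathbb{B}(o,s)$ and $X_2=X\setminus X_1$. This partition is balanced as required.

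Put $A(o,2R)$ and $F(z_0)$ into $S$, where $z_0$ maximizes $\ell$ on $X_1$. For each scale $\rho=2^{-j}R$ with $j\ge0$, fix a grid of cubes of diameter $\rho$, and let
$$Y_\rho=\{p\in X_1:\ \ell(p)\le\rho,\ |p-o|\ge s-\rho/t\}.$$
In each cube meeting $Y_\rho$, choose $z\in Y_\rho$ with largest $\ell$, and add $A(z,\rho)\cup F(z)$ to $S$.

*Size.* A given cube meets $Y_\rho$ with probability at most $2\rho/R$. By Lemma 2(ii), only $O(2^{j(d-1)})$ cubes can do so. Moreover, $\mathbb{E}|Y_\rho|\le2^{-j}N/t$. Therefore
$$\mathbb{E}|S|\le C+C\sum_{j\ge0}\min\{2^{j(d-2)},\,2^{-j}N/t\}=O(1+(N/t)^\gamma).$$
Fix an $s$ for which $|S|$ is at most its expectation.

*Accuracy.* Let $p\in X_1$, $q\in X_2$, and $r=|p-q|$. If $tr>R$, apply Lemma 1 to $A(o,2R)$. If $tr\le R<\ell(p)$, both points lie within $5R\le5\ell(z_0)$ of $z_0$, and Lemma 2(i) applies.

Otherwise, let $\rho$ be the least scale with $\rho\ge\max(tr,\ell(p))$. Then $p\in Y_\rho$. Let $z$ be the point chosen in its cube. If $\rho<2tr$, apply Lemma 1 to $A(z,\rho)$. If not, then $\rho<2\ell(p)\le2\ell(z)$. Both points then lie within $2\rho\le4\ell(z)$ of $z$, and Lemma 2(i) applies. □

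**Proof of Proposition 1.** Every nonadjacent pair is separated at some step, where Lemma 3 bounds its error. For the width, add $S$ to all bags of the two recursive decompositions and join the trees. The recursion has depth $O(\log n)$, and the set sizes decrease geometrically. The sizes of the sets $S$ along a branch thus sum to $O((n/t)^\gamma+\log n)$. □

**Proof of Lemma 4.** Let $R=\operatorname{diam}T$. If $\eta\ge R/2$, take $y'=0$. All distances under both maps are then $O(\eta)$.

Otherwise, compose $f$ with an isometry so that $f(a_0)=0$ and $f(a_1)=(R',0)$ with $R'\ge R/2$. Write $f=(x',y')$. By (1) and (2), $|R'x'(p)-Rx(p)|\le4\eta R$. Since $|R'-R|\le\eta$ and $|x(p)|\le R$, we obtain $|x'(p)-x(p)|\le10\eta$. □

**Proof of Lemma 5.** Translate $y$ and $y'$ so that both vanish at the lower pole. Reflect $y'$ if necessary so that its value $H'$ at the upper pole is nonnegative. In these coordinates, take $g_X$ to be the identity.

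Put $u=y(p)\in[0,H]$, $v=y'(p)$, and $E=4\eta(L+H+\eta)$. By (1) and (3), each of
$$|H'^2-H^2|,\qquad|v^2-u^2|,\qquad|(H'-v)^2-(H-u)^2|$$
is at most $E$. Hence $|H'v-Hu|\le3E/2$.

If $H^2\ge2E$, then $H'\ge H/2$ and $|H'-H|\le E/H$, so $|v-u|\le5E/H$. Otherwise, $|v-u|\le\sqrt{3E}+\sqrt{2E}$. In both cases,
$$|v-u|\le\frac{CE}{H+\sqrt E}\le C\Big(\frac{\eta L}{H+\sqrt{\eta L}}+\eta\Big)\le C(\delta(X)+\eta).\qquad\square$$

**Proof of Lemma 6.** (i) Suppose $X\ne Y$. Take the largest $j$ for which $(|X|,|Y|]$ contains a multiple of $B^j$. There are at most $B-1$ such multiples. If $t$ is the greatest, then at most $B-1$ up links lead from $X$ to $X^t\subseteq Y$.

If $|X|>|Y|/2$, every subcluster of $Y$ with at least $t$ points contains $X$, so a down link joins $X^t$ and $Y$. Otherwise, repeat the argument once from $X^t$, which has at least $t>|Y|/2$ points.

(ii) Fix $j$. For an up link, $|X|\le|Z|<t$. Thus $t$ is the least multiple of $B^j$ exceeding $|Z|$, and $Y=Z^t$. For a down link, $t\le|Z|<|Y|$. Thus $t$ is the greatest multiple not exceeding $|Z|$, and $X$ is the smallest subcluster of $Z$ with at least $t$ points. In each case, one end is determined by $Z$ and $j$. □

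**Proof of Proposition 2.** *Stability.* Let $U_G(f)\le\eta$. By Lemma 4, after multiplying $\eta$ by a constant, we may assume $f=(x,y')$. Given distinct $p,q$, take $Y$ as in (4) and write $\delta=\delta(Y)$. Take a chain of links
$$\{p\}=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_h=Y,\qquad h\le2B.$$
For $i\ge1$, let $W_i$ be whichever of $X_i$ and $X_i^*$ has smaller $\delta$, preferring $X_i$ in a tie. We have $L(X_i)\le L(Y)$, and the ratio $H/L$ of $X_i^*$ is at least that of $Y$. Hence $\delta(W_i)\le\delta$.

Since $P(X_{i-1})\cup P(X_i)$ is a clique, Lemma 5 for $W_i$ applies to the poles of both $X_{i-1}$ and $X_i$. Thus $g_{W_i}$ and $g_{W_{i+1}}$ differ by $O(\eta+\delta)$ at the heights of both poles of $X_i$. Their difference is affine, so the same bound holds at $y(p)$. Starting with Lemma 5 for $p$ and $W_1$ and summing, we obtain
$$|y'(p)-g_{W_h}(y(p))|\le CB(\eta+\delta).$$
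The set $W_h$ depends only on $Y$, so the same bound holds for $q$ with the same isometry. Consequently, $\big||\Delta y'|-|\Delta y|\big|\le CB(\eta+\delta)$.

Choose $v\ge0$ within $CB\eta$ of $|\Delta y'|$ and within $CB\delta$ of $|\Delta y|$. By the triangle inequality and (1),
$$D(p,q)\le CB\eta+\frac{|v^2-(\Delta y)^2|}{|p-q|}\le CB\eta+C\,\frac{B\delta H(Y)+B^2\delta^2}{|p-q|}.$$
Both $\delta H(Y)$ and $\delta^2$ are at most $\eta L(Y)$. By (4), $D(p,q)\le CB^3\eta$.

*Separators.* Identify points with their $\xi$-values. We claim that there is an integer $s=O(k_0)$ with the following property. For every set $W\subseteq T$ of $4m$ points, $m\ge2$, some interval $J$ contains between $m$ and $3m$ of them, and some set $S$ of at most $s$ vertices meets every edge leaving $J$.

Take a shortest closed interval containing $m$ points of $W$, and let $R$ be its length. Each of the two adjacent open intervals of length $R$ contains fewer than $m$ points of $W$. Each also contains a number at distance at least $R/(4n)$ from all of $T$. Let these two numbers be the endpoints of $J$.

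Fix one grid, and let $j$ be least with $B^j\ge3R$. Then $J$ meets at most two cells of level $j$. Denote their clusters, of which there are one or two, by $Z_i$. Call a cluster *low* if it is contained in some $Z_i$, and *high* otherwise. Call it *split* if it has points both inside and outside $J$.

A low split cluster comes from a cell that contains an endpoint of $J$ and has length between $R/(4n)$ and $3BR$. There are $O(k_0)$ such cells. Declare the following clusters *special*:

- the low split clusters;
- the clusters $Z_i$;
- the clusters supplied by Lemma 6(ii) for each $Z_i$.

Let $S$ consist of $a_0$, $a_1$, and the sets $P(X)$ of the special clusters of both grids. Then $|S|=O(k_0)$. We make two observations.

(a) If $X$ is high, then $P(X)\setminus S$ lies outside $J$. Indeed, $X^*$ is also high. If a pole of a high cluster lies in $J$, it lies in some $Z_i$, which that cluster must contain. It is then a pole of $Z_i$ and belongs to $S$.

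(b) If $X\subseteq Z_i$ is not split, then $P(X)\setminus S$ lies on the same side as $X$, inside or outside $J$. This is clear if $X^*$ is low and not split. If $X^*$ is low and split, its poles belong to $S$. If $X^*$ is high, then $X^*=Z_i^*$, and again its poles belong to $S$.

Now consider a link $X\subseteq Y$. If one end is special, the observations show that the part of its clique outside $S$ lies on one side. If neither is special, then by Lemma 6(ii) both are high, or both are low and not split. The same conclusion follows from (a) or (b). This proves the claim.

*Treewidth.* We finish with the standard recursion. Put $m=s+1$. We show by induction on $|V|$ that, if $W\subseteq V\subseteq T$ and $|W|\le4m$, then $G[V]$ has a tree decomposition with bags of size at most $4m+s$, one of which contains $W$.

This is trivial if $|V|\le4m$. Otherwise, enlarge $W$ within $V$ to size $4m$, apply the claim, and put $S'=S\cap V$. The sets $V_1=(V\cap J)\cup S'$ and $V_2=(V\setminus J)\cup S'$ are proper subsets of $V$, because $m>s$. Apply the induction hypothesis to each $V_i$ with the set $(W\cap V_i)\cup S'$, whose size is at most $3m+s$. Attach the two resulting bags to the new bag $W\cup S'$. □

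## APPENDIX B

**Proof of Proposition 3.** Choose $S$ with $|S|\le k+1$ such that each component of $G-S$ contains at most half of the junctions. Call a line *blocked* if its distance from $S$ is less than $\lambda/2$. At most $k+1$ lines are blocked in each direction.

Join two independent uniformly random junctions by changing their coordinates in order. The $i$th line of this route is uniform among the $g^{m-1}$ lines in direction $i$. Thus, with probability greater than $1/2$, none of the $m$ lines is blocked. Some junction therefore reaches more than half of all junctions along unblocked lines. It follows that two consecutive points $p,q$ on an unblocked line lie in different components of $G-S$.

Let $V$ be the component of $p$. Lift each $z\in V$ to height
$$u(z)=\min\{1,\,2\operatorname{dist}(z,S)/\lambda\},$$
and fix all other points. An edge meeting $V$ lies in $V\cup S$, and $u$ vanishes on $S$. If the edge has length $r$, then $(\Delta u)^2\le|\Delta u|\le2r/\lambda$, so its error is at most $(\Delta u)^2/(2r)\le1/\lambda$. All other edges are unchanged. However, $p$ is lifted to height one and $q$ is fixed, so $D(p,q)=\sqrt2-1$. □

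**Proof of Proposition 4.** Identify points with their abscissae, and let $n=r_{k+1}$. Partition $T$ into $V_1,S,V_2$ with $1\le|S|\le k+1$, $|V_i|\le2n/3$, and no edge between $V_1$ and $V_2$. Then $|V_i|\ge n/3-k-1\ge n/4$.

*Step 1: a scale missed by $S$.* Let $\nu_m$ be the largest size of a subset of $S$ whose abscissae differ pairwise by more than $r_m/Q$. Suppose two elements of $S$ differ by an amount in $(r_m/Q,Qr_m)$. Since $r_{m+1}/Q=4Qr_m$, a set realizing $\nu_{m+1}$ has at most one element within $r_m/Q$ of this pair. Deleting that element, if present, and adding the pair shows that $\nu_m\ge\nu_{m+1}+1$.

As $\nu_1\le k+1$ and $\nu_{k+2}\ge1$, there is an $m\in\{1,\dots,k+1\}$ for which no such pair exists. Fix this $m$.

*Step 2: a curved mirror through $S$.* The function
$$\omega(t)=\min\{t,\ (1+t)/Q,\ 1\}\qquad(t\ge0)$$
is nondecreasing and concave with $\omega(0)=0$, so it is subadditive. It equals $\min(t,1)$ outside $(1/Q,Q)$. By Step 1,
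$$|y_m(s)-y_m(s')|\le h_m\,\omega(|s-s'|/r_m)\qquad(s,s'\in S).$$
Consequently, the function
$$\varphi(x)=\min_{s\in S}\big(y_m(s)+h_m\,\omega(|x-s|/r_m)\big)$$
agrees with $y_m$ on $S$ and satisfies $|\varphi(x)-\varphi(x')|\le h_m\,\omega(|x-x'|/r_m)$.

Put $u=y_m-\varphi$ and $v=y-u$. Then $u$ vanishes on $S$, and $|u|\le3h_m/2$. Define
$$f(x)=\begin{cases}(x,\ v(x)-u(x)),&x\in V_1\cup S,\\ (x,\ v(x)+u(x)),&x\in V_2\cup S.\end{cases}$$

*Step 3: the edges.* Edges within $V_2\cup S$ are unchanged. For an edge within $V_1\cup S$, we have $e=-4\,\Delta u\,\Delta v$. Write $|\Delta x|=r=tr_m$ and $\chi(t)=\min(t^{1/2},t^{-1/2})$. Since $|\Delta y_l|\le\sqrt r\,\chi(r/r_l)$,
$$|\Delta u|\le2h_m\min(t,1)=2\sqrt r\,\chi(t),\qquad|\Delta v|\le\sqrt r\sum_{l\ne m}\chi(r/r_l)+h_m\,\omega(t).$$
From $\chi(t)=\exp(-|\ln t|/2)$, we get $\chi(r/r_m)\chi(r/r_l)\le(2Q)^{-|l-m|}$. Also, $\min(t,1)\,\omega(t)\le2t/Q$. Hence
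$$|\Delta u\,\Delta v|\le\frac{4r}{2Q-1}+\frac{4r}{Q}\le\frac{8r}{Q}.$$
By (1), $U_G(f)\le32/Q$.

*Step 4: a distorted pair.* Divide the abscissae into consecutive blocks of $r_m$ integers. Call $x$ *active* if $|u(x)|\ge h_m/40$. On a block, $\varphi$ varies by at most $2h_m/Q$, while $y_m$ has two linear pieces of slope $\pm h_m/r_m$. The number of inactive points in a block is therefore at most
$$2\big((1/20+2/Q)\,r_m+1\big)<r_m/4.$$
Thus every block contains active points, as do both $V_1$ and $V_2$, while $S$ contains none. Listing the active points in order gives active $x\in V_1$ and $x'\in V_2$ with $|x-x'|\le2r_m$. For this pair, $\Delta v=v(x)-v(x')$ satisfies
$$|\Delta v|\le\sum_{l<m}h_l+\sum_{l>m}\frac{2r_m}{h_l}+\frac{3h_m}{Q}\le\frac{6h_m}{Q}\le\frac{h_m}{80}.$$
Direct expansion now gives
$$|e(x,x')|=4\,|u(x)|\,|u(x')-\Delta v|\ge r_m/800.$$
The distance between the two points is at most $2r_m+4h_m\le3r_m$, both before and after applying $f$. Hence $D(x,x')\ge|e(x,x')|/(6r_m)\ge1/4800$. □

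**Proof of Theorem 1.** For the upper bounds, take $t=c\kappa$ in Proposition 1, and take the largest odd $B\le c\kappa^{1/3}$ in Proposition 2. These choices are admissible when $\kappa_d\ge2$ is large enough.

For the lower bounds, let $k=w_d(n,\kappa)$. Then $k\ge1$, since two points need an edge.

In the plane, put $Q=\lfloor n^{1/(2k+2)}/2\rfloor$. If $Q\ge480$, the template of Proposition 4 has at most $n$ points, and we obtain
$$\kappa\ge c\,n^{1/(2k+2)}.$$
If $Q<480$, the same inequality holds because $\kappa\ge1$. Taking logarithms and using $k\ge1$ and $\kappa\ge2$ gives $k\ge c\,(1+\log n/\log\kappa)$.

For $d\ge3$, let $m=d-1$, let $g$ be least with $g^{m-1}>2m(k+1)$, and put $\lambda=\lfloor n/(mg^m)\rfloor$. If $\lambda\ge1$, Proposition 3 gives
$$\kappa\ge(\sqrt2-1)\lambda\ge c\,n/k^{(d-1)/(d-2)}.$$
If $\lambda=0$, the resulting bound on $\kappa$ again follows from $\kappa\ge1$. Solving for $k$ gives the lower bound. Finally, $\gamma\ge1/2$ implies $(n/\kappa)^\gamma\ge\log_2n$ whenever $\kappa\le n/\log_2^2n$. □
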